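# Convex relaxation of curvature energies in any dimension: exactness under coercivity and an obstruction for the Willmore energy

Claude

*Autonomous unpublished manuscript*

**Abstract** We study convex relaxations of energies $\int_{\partial E}f$, where $E\subset\mathbb R^n$ is a smooth set and $f$ is a continuous symmetric function of the principal curvatures with a positive lower bound. The relaxations arise by lifting to the space of positions and normals. If $f$ is convex and coercive, they reproduce the energy of every smooth set. If $f$ dominates all minors of the shape operator, the strongest of them does so precisely when $f$ is polyconvex. For smooth coercive $f$ with positive definite Hessian, the relaxed segmentation problem has a unique solution whenever the data term is smooth, nondegenerate and sufficiently strong. This solution is binary and minimizes the non-convex energy among all smooth sets. Coercivity cannot be dropped: for surfaces in $\mathbb R^3$ and any non-constant, non-coercive convex $f$ of polynomial growth, lower bounds built from local identities of any order underestimate the energy by an unbounded factor. This applies to area plus Willmore energy, although that energy has a convex extension which is exact on smooth sets.

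## 1 Introduction

Two-phase segmentation with a perimeter penalty can be solved globally by convex optimization, because the perimeter extends to the total variation and minimizers can be thresholded [8]. Curvature is a much stronger prior for shapes. The standard choice for curves is the elastica energy [15]

$$\int_{\partial E}(\alpha+\beta\kappa^2)\,d\mathcal H^1, \tag{1.1}$$

where $\alpha,\beta>0$. For surfaces with principal curvatures $\kappa_1,\kappa_2$, put $H=\kappa_1+\kappa_2$ and $K=\kappa_1\kappa_2$. The counterparts of (1.1) are then the Helfrich energies [10]

$$\int_{\partial E}\big(\alpha+\beta(H^2-4\sigma K)\big)\,d\mathcal H^2,\qquad 0\le\sigma\le1. \tag{1.2}$$

The values $\sigma=0$ and $\sigma=1$ give the two classical forms of the Willmore energy [20], plus an area term.

Building on the roto-translation model of Citti and Sarti [9], Bredies, Pock and Wirth [5] lifted the gradient of a planar image to a measure on positions and orientations. They obtained convex functionals which penalize vertices or total absolute curvature. Their computed segmentations became less binary as the data term was weakened. They left open the treatment of Willmore-type energies and the passage to three dimensions. For the latter, with polyhedra in mind, they suggested testing the lifted measure against $\operatorname{curl}\psi\cdot\nu$.

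The planar elastica was subsequently convexified in [6]. Chambolle and Pock [7] simplified that functional and proved that it has the correct value on planar sets with $C^2$ boundary. Theirs is the closest earlier result to ours. Equality of values does not, however, say whether minimizers of the convex problem are binary. In the discrete setting, linear programming relaxations were proposed for curves in [17] and for the Willmore energy in [18], where non-integral optima were found. Lifts of hypersurfaces have long been used in existence theory, as curvature varifolds [11] and generalized Gauss graphs [3]. Polyconvexity is familiar from lifts of first-order vectorial problems [13].

In this paper we ask when lifting is exact for smooth sets in $\mathbb R^n$. The integrand $f$ is a continuous symmetric function of the principal curvatures with a positive lower bound. We obtain three results.

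First, we compute the value of the relaxation on smooth sets (Theorem 3.5). It is exact when $f$ is convex and coercive. When $f$ dominates all minors of the shape operator, our strongest relaxation has the largest value obtainable from local identities of any order, and it is exact if and only if $f$ is polyconvex.

Second, we show that the convex problem solves the non-convex one for strong data (Theorem 4.3). Here $f$ is smooth and coercive with positive definite Hessian, and the data term is smooth with a regular zero set away from the boundary of the domain. The result covers (1.1), and (1.2) for $0<\sigma<1$. To our knowledge it is new even for the planar elastica. The proof constructs calibrations, in the spirit of the results on the Mumford–Shah functional with strong fidelity in [1, 14].

Third, for $n=3$ and non-constant convex $f$ of polynomial growth, we prove that coercivity is also necessary (Theorem 5.4). Without it, all local relaxations in the sense of Definition 3.3 lose an unbounded factor. Thus (1.2) has an exact local relaxation if and only if $0<\sigma<1$. For $\sigma=0$ the obstruction is due to locality: a convex extension that is exact on smooth sets does exist (Proposition 5.6).

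Section 2 introduces the lifting and Section 3 determines its value. Section 4 treats segmentation, and Section 5 treats non-coercive energies. The last section lists questions that remain open.

## 2 Functional lifting

Let $n\ge2$, $m=n-1$, and let $\Omega\subset\mathbb R^n$ be bounded and open. For $\nu$ in the unit sphere $\mathbb S$, put $P_\nu=I-\nu\otimes\nu$. Let $\mathcal A_\nu$ be the space of symmetric matrices $A$ with $A\nu=0$. An orthonormal basis of $\nu^\perp$ identifies $\mathcal A_\nu$ with $\mathrm{Sym}(m)$.

A *smooth set* is an open set $E\Subset\Omega$ with $C^\infty$ boundary. We write $t$ for its signed distance function, negative in $E$. Near $\partial E$ we put

$$N=\nabla t,\qquad S=\nabla^2t,\qquad p(x,\nu)=\nu-N(x).$$

On $\partial E$, $N$ is the outer normal and $S$ is the shape operator. Note that $|P_\nu N|\le|p|$.

The following is assumed throughout.

**Assumption 2.1.** *The function $f:\mathrm{Sym}(m)\to\mathbb R$ is continuous and invariant under orthogonal conjugation, and $f\ge\gamma$ for some $\gamma>0$.*

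Thus $f$ is defined on every $\mathcal A_\nu$, and the energy of a smooth set is

$$W(E)=\int_{\partial E}f(S)\,d\mathcal H^m .$$

**Definition 2.2.** Let $1\le r\le m$. A function of $A$ is *$r$-affine* if it is a linear combination of $1$ and the minors of $A$ of order at most $r$. The supremum of the $r$-affine minorants of $f$ is denoted by $f^{(r)}$, and $f$ is *polyconvex* if $f=f^{(m)}$. We put
$$[A]_r=1+\sum_{j=1}^r|\Lambda^jA|,$$
where $\Lambda^jA$ is the array of minors of order $j$.

The function $f^{(1)}$ is the convex envelope of $f$, and $\gamma\le f^{(r)}\le f$. Each $f^{(r)}$ is convex in the directions $a\otimes a$, $a\in\mathbb R^m$. These contain a basis of $\mathrm{Sym}(m)$, so $f^{(r)}$ is separately convex and therefore continuous.

We call $f$ *coercive* if $f(A)\to\infty$ as $|A|\to\infty$. For convex $f$ this is equivalent to $f\ge\gamma[A]_1$, after decreasing $\gamma$.

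We lift $\partial E$ to its Gauss graph
$$\Gamma=\{(x,N(x)):x\in\partial E\}\subset\Omega\times\mathbb S.$$
For $A\in\mathcal A_\nu$ and a positive orthonormal basis $(\nu,\tau_1,\dots,\tau_m)$ of $\mathbb R^n$, let

$$\xi(\nu,A)=(\tau_1,A\tau_1)\wedge\dots\wedge(\tau_m,A\tau_m).$$

The $m$-vector $\xi(N,S)$ spans the tangent space of $\Gamma$.

**Definition 2.3.** A *form of type $r$* is a smooth $(m-1)$-form
$$\omega=\sum c_{IJ}(x,\nu)\,d\nu^I\wedge dx^J,\qquad |I|\le r-1.$$
We write $|\omega|$ for the largest modulus of its coefficients, and set
$$\mathcal L\omega(x,\nu,A)=\langle d\omega(x,\nu),\xi(\nu,A)\rangle .$$

If an $m$-form $\varpi$ has at most $r$ factors $d\nu_i$ in each term, then $\langle\varpi,\xi(\nu,A)\rangle$ is $r$-affine in $A$, and

$$|\langle\varpi,\xi(\nu,A)\rangle|\le C|\varpi|\,[A]_r. \tag{2.1}$$

In particular, $\mathcal L\omega$ is $r$-affine. Stokes' theorem on $\Gamma$ gives

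$$\int_{\partial E}\mathcal L\omega(x,N,S)\,d\mathcal H^m=0. \tag{2.2}$$

A vector field $V(x,\nu)$ defines the form $\omega_V=\det(\nu,V,\cdot,\dots,\cdot)$ of type 1, which acts on the $x$-components of its arguments. For a function $\phi(x)$, expansion of the determinant shows that

$$\begin{aligned}
\langle d\phi\wedge\omega_V,\xi\rangle&=\nabla\phi\cdot P_\nu V,\\
\mathcal L\omega_V&=\sum_i\tau_i\cdot dV(\tau_i,A\tau_i)\qquad\text{at points where }V=0 .
\end{aligned}\tag{2.3}$$

**Definition 2.4.** Let $\mathcal K_r$ be the set of pairs $(z,\omega)$, with $z\in C_c^\infty(\Omega,\mathbb R^n)$ and $\omega$ a compactly supported form of type $r$ on $\Omega\times\mathbb S$, such that

$$z(x)\cdot\nu+\mathcal L\omega(x,\nu,A)\le f(A)\qquad\text{for all }x\in\Omega,\ \nu\in\mathbb S,\ A\in\mathcal A_\nu. \tag{2.4}$$

For $u\in L^1(\Omega)$ define
$$R_r(u)=\sup_{(z,\omega)\in\mathcal K_r}\int_\Omega u\operatorname{div}z\,dx .$$

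**Proposition 2.5.** *Each $R_r$ is convex, positively one-homogeneous and lower semicontinuous on $L^1(\Omega)$, and $\gamma\,\mathrm{TV}\le R_1\le\dots\le R_m$. For every smooth set,*
$$R_r(\chi_E)\le\int_{\partial E}f^{(r)}(S)\,d\mathcal H^m\le W(E).$$

*Proof.* The functional is a supremum of continuous linear functionals. The sets $\mathcal K_r$ increase with $r$ and contain $(z,0)$ whenever $|z|\le\gamma$. The left-hand side of (2.4) is an $r$-affine minorant of $f$, so it is at most $f^{(r)}$. Integrating over $\partial E$ and using (2.2) gives the last assertion. ∎

**Example 2.6.** For $n=2$, $\omega$ is a function of $x$ and an angle $\vartheta$, and (2.4) reads
$$z\cdot\nu+\tau\cdot\nabla_x\omega+f^*(\partial_\vartheta\omega)\le0.$$
Up to orientation conventions, this is the dual constraint of [6] and [7, Proposition 3.3].

For $n=3$ and $r=1$ we have $\omega=\psi(x,\nu)\cdot dx$ and

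$$\mathcal L\omega=\operatorname{curl}_x\psi\cdot\nu+\tau_2\cdot D_\nu\psi\,A\tau_1-\tau_1\cdot D_\nu\psi\,A\tau_2 .$$

The first term is the one suggested in [5]. Maximizing over $A$ turns (2.4) into a pointwise convex constraint on $z$ and the first derivatives of $\psi$.

**Remark 2.7.** One may instead minimize $\int f\,d\mu$ over nonnegative measures $\mu$ on triples $(x,\nu,A)$, subject to
$$\int\mathcal L\omega\,d\mu=0,\qquad \int z\cdot\nu\,d\mu=\int u\operatorname{div}z$$
for all compactly supported $z$ and $\omega$ of type $r$. By (2.4) the infimum is at least $R_r(u)$, and for $u=\chi_E$ it is at most $W(E)$. Hence this formulation is exact whenever $R_r$ is.

## 3 Tightness of the relaxation

To bound $R_r(\chi_E)$ from below, we need pairs for which (2.4) is almost an equality along $\partial E$. Such pairs are easy to find near $\Gamma$. The difficulty is to extend them to all positions and normals.

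### 3.1 A localization lemma

For a nonempty smooth set $E$, let $0<\delta<1$ be so small that $\{|t|\le\delta\}$ lies in $\Omega$ and $t$ is smooth there. Put
$$U_\delta=\{(x,\nu):|t(x)|<\delta,\ |p(x,\nu)|<\delta\}.$$

**Lemma 3.1.** *Let $f\ge\gamma[A]_r$. Let $z^0$ be a smooth vector field on $\{|t|\le\delta\}$, and let $\omega^0$ be a form of type $r$ on $U_\delta$. Suppose that for some $c>0$, all $(x,\nu)\in U_\delta$ and all $A\in\mathcal A_\nu$,*

- *(a) $|\omega^0|\le|p|/c$ and $z^0\cdot\nu\ge c$;*
- *(b) $\mathcal L\omega^0\le f-c[A]_r$;*
- *(c) $z^0\cdot\nu+\mathcal L\omega^0\le f-c|p|^2[A]_r$.*

*Then there is $(z,\omega)\in\mathcal K_r$ with $z=z^0$ on $\partial E$. Moreover, $\|z\|_{C^2}$ is bounded in terms of $n,\gamma,\delta,c$ and the $C^2$ norms of $t$ and $z^0$ on $\{|t|\le\delta\}$.*

*Proof.* All constants below depend only on the listed quantities. Write $[A]=[A]_r$ and $c_1=\frac12\min(c,\gamma)$. All cut-off functions are smooth with values in $[0,1]$.

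We first cut off $\omega^0$. Fix $\eta_1\in C_c^\infty(-\delta,\delta)$ equal to 1 on $[-\delta/2,\delta/2]$. Let $\eta_2$ be supported in $[0,\delta)$ and equal to 1 near 0, and put $\eta=\eta_1(t)\eta_2(|p|)$. By (b) and the lower bound on $f$,
$$\eta\mathcal L\omega^0\le f-2c_1[A]$$
everywhere. On the vectors $(\tau_i,A\tau_i)$, the form $dt$ agrees with $P_\nu N\cdot dx$, whose size is at most $|p|$. Hence (a) and (2.1) give

$$|\langle d\eta\wedge\omega^0,\xi\rangle|\le C\big(\eta_2(|p|)\,|p|^2+|p|\,|\eta_2'(|p|)|\big)[A].$$

Choose $\eta_2$ with very small support, and let $\eta_2(s)$ vary slowly as a function of $\log s$. Both terms in the bracket are then uniformly small, and we obtain

$$\mathcal L(\eta\omega^0)\le f-c_1[A]\qquad\text{everywhere}. \tag{3.1}$$

Fix $\delta_1\in(0,\delta)$ such that $\eta_2=1$ on $[0,\delta_1]$.

It remains to compensate $z^0\cdot\nu$ for $|p|\ge\delta_1$. Since $z^0\cdot N\ge c$, we have $z^0\cdot\nu<0$ for $\nu$ in a fixed neighborhood of $-N$. For the other $\nu$ with $|p|\ge\delta_1$, the quantity $|P_\nu N|$ is bounded away from zero. So there is $M>0$ with

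$$z^0\cdot\nu\le M|P_\nu N|^2\qquad\text{if }|t|<\delta,\ |p|\ge\delta_1. \tag{3.2}$$

Let $\theta$ vanish on $[0,\delta_1/2]$ and equal 1 on $[\delta_1,\infty)$. Let $\varphi\in C_c^\infty(-1,1)$ be a cut-off function with $\varphi(0)=1$. For $\varepsilon<\delta/2$ put
$$\zeta(s)=\eta_1(s)\int_0^s\varphi(s'/\varepsilon)\,ds'.$$
Then $\zeta=O(\varepsilon)$ and $\zeta'(s)=\varphi(s/\varepsilon)+O(\varepsilon)$. Define

$$z=\varphi(t/\varepsilon)z^0,\qquad \omega^1=-M\zeta(t)\theta(|p|)\,\omega_N,\qquad\omega=\eta\omega^0+\omega^1 .$$

By (2.1) and (2.3),

$$\mathcal L\omega^1\le-M\varphi(t/\varepsilon)\,\theta(|p|)\,|P_\nu N|^2+C\varepsilon[A], \tag{3.3}$$

and $\mathcal L\omega^1=0$ where $|p|\le\delta_1/2$.

We now check (2.4). If $|t|\ge\varepsilon$ or $|p|\ge\delta_1$, then (3.2) and (3.3) give $z\cdot\nu+\mathcal L\omega^1\le C\varepsilon[A]$. For small $\varepsilon$, this is absorbed by (3.1).

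If $|t|<\varepsilon$ and $|p|<\delta_1$, then $\eta=1$ and $z\cdot\nu\le z^0\cdot\nu$. By (c),
$$z\cdot\nu+\mathcal L\omega\le f-c|p|^2[A]+\mathcal L\omega^1.$$
The last term is at most $C\varepsilon[A]$ and vanishes unless $|p|>\delta_1/2$. It is therefore absorbed once $C\varepsilon\le c\delta_1^2/4$. ∎

### 3.2 The value on smooth sets

**Proposition 3.2.** *If $f\ge\gamma[A]_r$, then every smooth set satisfies*
$$R_r(\chi_E)=\int_{\partial E}f^{(r)}(S)\,d\mathcal H^m.$$

*Proof.* By Proposition 2.5, only the lower bound is needed. Fix $0<\varepsilon<\gamma/2$ and $y\in\partial E$. Choose an $r$-affine function $\ell\le f$ on $\mathcal A_{N(y)}$ with
$$\ell(S(y))>f^{(r)}(S(y))-\varepsilon.$$
The difference $\ell(A)-\ell(S(y))$ is a linear combination of the minors of $A-S(y)$ of orders $1,\dots,r$.

At $(y,N(y))$, the differential $dp$ maps $(\tau,A\tau)$ to $(A-S(y))\tau$. We can therefore choose constants $c_{IJ}$ such that

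$$z_y=\ell(S(y))\,N,\qquad \omega_y=\sum_{j=1}^r\ \sum_{|I|=j,\ |J|=m-j}c_{IJ}\,p_{i_1}\,dp_{i_2}\wedge\dots\wedge dp_{i_j}\wedge dx^J$$

satisfy $z_y\cdot\nu+\mathcal L\omega_y=\ell(A)$ at that point. The form $\omega_y$ has type $r$, and $|\omega_y|\le C|p|$.

In a local orthonormal frame of $\nu^\perp$, the coefficients of the $r$-affine function $z_y\cdot\nu+\mathcal L\omega_y$ depend continuously on $(x,\nu)$. Thus, in a neighborhood of $(y,N(y))$,
$$z_y\cdot\nu+\mathcal L\omega_y\le f+\varepsilon\gamma[A]_r\le(1+\varepsilon)f,\qquad z_y\cdot N>f^{(r)}(S)-\varepsilon .$$

Combine finitely many of these pairs by a partition of unity $(\rho_y)$ in the variable $x$. The additional terms $\langle d\rho_y\wedge\omega_y,\xi\rangle$ are bounded by $C|p|[A]_r$. For small $\delta$, the resulting pair $(z',\omega')$ therefore satisfies
$$z'\cdot\nu+\mathcal L\omega'\le(1+2\varepsilon)f,\qquad z'\cdot\nu\ge\gamma/4\qquad\text{on }U_\delta.$$
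After division by $1+3\varepsilon$, it satisfies (a)–(c) of Lemma 3.1. Consequently
$$R_r(\chi_E)\ge\frac1{1+3\varepsilon}\int_{\partial E}\big(f^{(r)}(S)-\varepsilon\big)\,d\mathcal H^m .$$
Now let $\varepsilon\to0$. ∎

### 3.3 Arbitrary local relaxations

One might hope to improve the bound by also lifting the curvature and its derivatives, and by imposing further identities like (2.2). The next definition admits all such identities.

Let $J^k$ be the manifold of $k$-jets of oriented hypersurfaces in $\Omega$, where $k\ge2$. Each jet determines a triple $(x,\nu,A)$.

**Definition 3.3.** A function $v\in C(\Omega)$ is a *local minorant* if there are $k\ge2$ and $L\in C^1(J^k)$ such that $L\le f(A)$ pointwise and

$$\int_Fv\,dx=\int_{\partial F}L\,d\mathcal H^m\qquad\text{for all smooth sets }F. \tag{3.4}$$

A *local relaxation* is a supremum of functionals $u\mapsto\int vu$ over a family of local minorants. For a smooth set $E$, let $R_{\rm loc}(E)$ be the supremum of $\int_Ev$ over all local minorants.

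Taking $v=\operatorname{div}z$ and $L=z\cdot\nu+\mathcal L\omega$ shows that $R_r(\chi_E)\le R_{\rm loc}(E)\le W(E)$.

We use the following result of Ball, Currie and Olver [4]. Let $G$ be a continuous function on symmetric $k$-tensors such that
$$\int\big(G(Z+\nabla^k\phi)-G(Z)\big)\,dy=0\qquad\text{for all }Z\text{ and all }\phi\in C_c^\infty(\mathbb R^m).$$
Then $G(\nabla^kw)$ is an affine combination of minors of the matrix $\nabla(\nabla^{k-1}w)$.

**Lemma 3.4.** *The function $L$ in Definition 3.3 depends only on $(x,\nu,A)$, and it is $m$-affine in $A$.*

*Proof.* Any jet is realized by a smooth set which is locally the subgraph of a function $w$ with $w(0)=0$ and $\nabla w(0)=0$. Replace $w$ by $w+\varepsilon^k\phi(\cdot/\varepsilon)$. The left-hand side of (3.4) changes by $O(\varepsilon^{m+k})$.

Divide by $\varepsilon^m$ and let $\varepsilon\to0$. It follows that $L$, as a function of $Z=\nabla^kw(0)$ with the lower derivatives frozen, satisfies the hypothesis of [4]. In particular, it is affine along every line with direction $a^{\otimes k}$.

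If $k\ge3$, then $A=-\nabla^2w(0)$ is constant on such a line. So $L$ is bounded above there, and hence constant. These directions span the symmetric $k$-tensors, so $L$ descends to $J^{k-1}$. Repeating the argument leads to $k=2$, where [4] gives the assertion. ∎

We collect the results of this section.

**Theorem 3.5.** *Let $f$ satisfy Assumption 2.1.*

1. *If $f$ is convex and coercive, then $R_1(\chi_E)=W(E)$ for every smooth set $E$.*
2. *If $f\ge\gamma[A]_m$, then every smooth set $E$ satisfies*
$$R_m(\chi_E)=R_{\rm loc}(E)=\int_{\partial E}f^{(m)}(S)\,d\mathcal H^m .$$
*This value equals $W(E)$ for all smooth sets if and only if $f$ is polyconvex.*

*Proof.* The first assertion is Proposition 3.2 with $r=1$. Lemma 3.4 gives $L\le f^{(m)}$, and together with Proposition 3.2 this proves the displayed identities. If $f^{(m)}(A_0)<f(A_0)$, choose $E$ with shape operator $A_0$ at some point. By continuity, $\int_{\partial E}f^{(m)}(S)<W(E)$. ∎

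For $n=3$, the growth condition in the second assertion holds for every integrand of at least quadratic growth.

## 4 Application to image segmentation

To identify minimizers, we need the supremum defining $R_1(\chi_E)$ to be attained. In this section we strengthen Assumption 2.1 as follows.

**Assumption 4.1.** *The integrand $f$ is smooth and coercive, and its Hessian is everywhere positive definite.*

### 4.1 Smooth calibrations

**Proposition 4.2.** *Under Assumption 4.1, every nonempty smooth set $E$ admits a function $v_E\in C_c^\infty(\Omega)$ with*

$$\int_\Omega v_Eu\,dx\le R_1(u)\quad\text{for all }u\in L^1(\Omega),\qquad\int_Ev_E\,dx=W(E). \tag{4.1}$$

*If $t$ is smooth on a tube $\{|t|\le\delta_0\}\subset\Omega$, then $\|v_E\|_{C^1}$ is bounded in terms of $f$, $\delta_0$ and the $C^6$ norm of $t$ on this tube.*

*Proof.* Put $B(x)=\nabla f(S(x))\in\mathcal A_{N(x)}$. For a constant $\Theta>0$ to be chosen, let
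$$\omega^0=\omega_{Bp}-\Theta\,t\,\omega_N,\qquad h(x,\nu,A)=f(A)-\mathcal L\omega^0(x,\nu,A).$$
Since $\omega_N=-\omega_p$, we have $|\omega^0|\le C|p|$.

On $\Gamma$, (2.3) gives $h=f(A)-B:(A-S)$. This function of $A$ has a nondegenerate minimum at $A=S$, with value $f(S)$. At every point, $h$ differs from $f$ by an affine function of $A$. By the implicit function theorem and convexity, for $(x,\nu)$ near $\Gamma$ it has a minimizer $A_*(x,\nu)$ and a minimum value $h_*(x,\nu)$, both smooth. Convexity and the positive Hessian also give

$$h(x,\nu,A)\ge h_*(x,\nu)+c\,\big(|A-A_*(x,\nu)|-1\big)_+ . \tag{4.2}$$

For $x\in\partial E$, (2.3) shows that the only dependence of $h_*$ on $\Theta$ is the additive term $\Theta|P_\nu N|^2$. Its spherical Hessian at $\nu=N$ is $2\Theta I$. Fix $\Theta$ so large that $\nabla_\nu^2h_*\ge I$ on $\Gamma$, and define
$$z^0(x)=h_*(x,N(x))\,N(x)+\nabla_\nu h_*(x,N(x)).$$

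For every $x$ near $\partial E$, the function $\nu\mapsto h_*(x,\nu)-z^0(x)\cdot\nu$ vanishes at $\nu=N(x)$ together with its spherical gradient. On $\Gamma$, its spherical Hessian is $\nabla_\nu^2h_*+h_*I\ge I$. Hence, for small $\delta$,
$$h_*-z^0\cdot\nu\ge c|p|^2,\qquad h_*\ge\gamma/2,\qquad z^0\cdot\nu\ge\gamma/2\qquad\text{on }U_\delta .$$

Since $A_*$ is bounded, these inequalities and (4.2) imply
$$h\ge c[A]_1,\qquad h-z^0\cdot\nu\ge c|p|^2[A]_1,$$
with a smaller $c$. Thus Lemma 3.1 applies and yields $(z,\omega)\in\mathcal K_1$ with $z\cdot N=f(S)$ on $\partial E$. The function $v_E=\operatorname{div}z$ satisfies (4.1).

Finally, $h_*$ is a fixed smooth function of $\nu$, $\Theta$ and the derivatives of $t$ up to order three. Therefore $\Theta$, $\delta$, $c$ and $\|z^0\|_{C^2}$ are controlled by the stated quantities. The bound on $v_E$ follows from the last assertion of Lemma 3.1. ∎

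### 4.2 Binary minimizers

For a data term $g$ and a weight $\lambda>0$, consider the non-convex problem and its relaxation,

$$\min_{F\text{ smooth}}\ W(F)+\lambda\int_Fg\,dx, \tag{4.3}$$

$$\min_{0\le u\le1}\ J_\lambda(u),\qquad J_\lambda(u)=R_1(u)+\lambda\int_\Omega gu\,dx . \tag{4.4}$$

**Theorem 4.3.** *Let Assumption 4.1 hold. Let $g\in C^\infty(\overline\Omega)$ be positive on $\partial\Omega$, with $\nabla g\ne0$ on $\{g=0\}$ and $E_0=\{g<0\}\neq\emptyset$. Then there are $\lambda_0,c>0$ such that for every $\lambda\ge\lambda_0$ there is a smooth set $E_\lambda$ with the following properties.*

1. *The function $\chi_{E_\lambda}$ is the unique solution of (4.4), the set $E_\lambda$ is the unique solution of (4.3), and the two minimal values agree.*
2. *For all $u$ with $0\le u\le1$,*
$$J_\lambda(u)-J_\lambda(\chi_{E_\lambda})\ge c\lambda\int_\Omega\operatorname{dist}(x,\partial E_\lambda)\,|u-\chi_{E_\lambda}|\,dx .$$
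3. *The boundary $\partial E_\lambda$ is a normal graph over $\partial E_0$, whose height is $O(1/\lambda)$ in every $C^k$ norm as $\lambda\to\infty$.*

*Proof.* We first construct a critical point of (4.3) and then calibrate it.

Let $N_0$ be the normal of $\Sigma=\partial E_0$. For a small function $w$ on $\Sigma$, consider the set bounded by $\{y+w(y)N_0(y)\}$. Let $\mathcal E(w)$ be the $L^2$ gradient of $W$ at this set, pulled back to $\Sigma$. It is a smooth function of $y$ and the derivatives of $w$ up to order four. Its linearization at $w=0$ has principal symbol
$$\nabla^2f(S)[a\otimes a,a\otimes a]>0\qquad(a\ne0).$$

The Euler–Lagrange equation of (4.3) is $\mathcal E(w)+\lambda g(y+wN_0)=0$. After division by $\partial_{N_0}g(y)>0$, it takes the form

$$e+\mathcal Pw+\mathcal Q(w)+\lambda w+\lambda w^2b(y,w)=0 . \tag{4.5}$$

Here $e$ and $b$ are smooth, and $\mathcal P$ is a linear fourth-order operator with positive principal symbol. The term $\mathcal Q$ is a smooth function of the 4-jet of $w$ which vanishes to second order at the zero jet.

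Fix an integer $j>m/2$ with $H^{j+4}(\Sigma)\subset C^7(\Sigma)$, and put
$$\|w\|_\lambda=\|w\|_{H^{j+4}}+\lambda\|w\|_{H^j}.$$
By the resolvent estimate for elliptic operators with a parameter [19, §9], the operator $\mathcal P+\lambda$ is invertible for large $\lambda$, and
$$\|w\|_\lambda\le C\|(\mathcal P+\lambda)w\|_{H^j}.$$
With $w=-e/\lambda+w'$, equation (4.5) becomes

$$w'=(\mathcal P+\lambda)^{-1}\big(\lambda^{-1}\mathcal Pe-\mathcal Q(w)-\lambda w^2b(\cdot,w)\big).$$

On the ball $\|w'\|_\lambda\le\lambda^{-1/2}$ we have $\|w\|_{H^{j+4}}\le C\lambda^{-1/2}$ and $\|w\|_{H^j}\le C\lambda^{-1}$. Since $H^j$ is an algebra and is stable under smooth compositions, the right-hand side has norm $\|\cdot\|_\lambda$ at most $C/\lambda$ on this ball. Its Lipschitz constant there is at most $C\lambda^{-1/2}$.

For large $\lambda$, the contraction principle gives a solution $w_\lambda$ with $\|w_\lambda\|_{H^{j+4}}\le C/\lambda$. It is smooth by elliptic regularity. Let $E_\lambda$ be the corresponding set.

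Since $w_\lambda\to0$ in $C^7$, the signed distance functions of the sets $E_\lambda$ are bounded in $C^6$ on tubes of fixed width. Proposition 4.2 therefore gives functions $v_\lambda=v_{E_\lambda}$ which are bounded in $C^1$, uniformly in $\lambda$.

By (4.1), $E_\lambda$ minimizes $W(F)-\int_Fv_\lambda$ among smooth sets. Hence $v_\lambda$ equals the $L^2$ gradient of $W$ on $\partial E_\lambda$. The Euler–Lagrange equation now says that
$$G_\lambda=v_\lambda+\lambda g$$
vanishes on $\partial E_\lambda$.

For large $\lambda$, the derivative of $G_\lambda$ along the normals of $\Sigma$ is at least $c\lambda$ in a fixed tube around $\Sigma$. Outside this tube, $G_\lambda$ has the sign of $g$ and modulus at least $c\lambda$. Thus $G_\lambda$ is negative in $E_\lambda$, positive outside $\overline{E_\lambda}$, and
$$|G_\lambda|\ge c\lambda\operatorname{dist}(\cdot,\partial E_\lambda).$$

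For $0\le u\le1$, (4.1) yields

$$J_\lambda(u)\ge\int_\Omega G_\lambda u=W(E_\lambda)+\lambda\int_{E_\lambda}g+\int_\Omega|G_\lambda|\,|u-\chi_{E_\lambda}| .$$

Together with $R_1(\chi_F)\le W(F)$, this proves the first two assertions. The third follows because $j$ can be arbitrarily large and the minimizer is unique. ∎

**Example 4.4.** Theorem 4.3 applies to the elastica (1.1). In every dimension it applies to $f=\alpha+\beta|A|^2$ and to $f=\sqrt{\alpha+\beta|A|^2}$. It also applies to (1.2) for $0<\sigma<1$, because
$$H^2-4\sigma K=(1-\sigma)H^2+\sigma(\kappa_1-\kappa_2)^2$$
is then a positive definite quadratic form.

By the Gauss–Bonnet theorem, the $\sigma$-term in (1.2) equals $-8\pi\beta\sigma$ times the Euler characteristic of $\partial E$. The set $E_\lambda$ therefore also minimizes the Willmore segmentation energy ($\sigma=0$) among smooth sets whose boundary has Euler characteristic at least that of $\partial E_0$.

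## 5 Non-coercive energies and the Willmore functional

Throughout this section $n=3$. Let $v$ be a local minorant. By Lemma 3.4,
$$L=a_0(x,\nu)+a_1(x,\nu):A+a_2(x,\nu)K$$
with $C^1$ coefficients and $a_1(x,\nu)\in\mathcal A_\nu$.

Let $D$ be a smooth convex body with positive curvature. Applying (3.4) to $F=x+\varrho D$ gives

$$\varrho^2\int_{\partial D}a_0+\varrho\int_{\partial D}a_1:S+\int_{\partial D}a_2K=\varrho^3|D|\,v(x)+o(\varrho^3), \tag{5.1}$$

where the coefficients are evaluated at $(x+\varrho y,N(y))$ for $y\in\partial D$. Letting $\varrho\to0$, we obtain

$$\int_{\mathbb S}a_2(x,\nu)\,d\nu=0 . \tag{5.2}$$

### 5.1 Integrands that are bounded at umbilic points

**Proposition 5.1.** *Suppose that $f(sI)$ is bounded for $s\ge0$, or that it is bounded for $s\le0$. Then every smooth set satisfies*
$$R_{\rm loc}(E)\le3f(0)\,\mathcal H^2(\partial E).$$

*Proof.* The polynomial $a_0+s\operatorname{tr}a_1+s^2a_2$ is bounded above on the given half-line. Hence $a_2\le0$, and (5.2) forces $a_2=0$. Then $\operatorname{tr}a_1$ has a fixed sign. Equation (5.1), with $D$ the unit ball, shows that $\operatorname{tr}a_1$ has spherical mean zero. So $\operatorname{tr}a_1=0$ as well.

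For the unit ball, (5.1) now reads
$$\int_{\mathbb S}a_0(x+\varrho\nu,\nu)\,d\nu=\tfrac{4\pi}3\varrho\,v(x)+o(\varrho).$$
Therefore $a_0(x,\cdot)$ has mean zero, and $v=\operatorname{div}z$ with
$$z(x)=\frac3{4\pi}\int_{\mathbb S}a_0\,\nu\,d\nu=-\frac3{4\pi}\int_{\mathbb S}\big(f(0)-a_0\big)\nu\,d\nu .$$
The function $f(0)-a_0$ is nonnegative and has mean $f(0)$. Thus $|z|\le3f(0)$, and the divergence theorem completes the proof. ∎

### 5.2 Integrands controlled by the mean curvature

In this subsection we assume that
$$f\le\alpha+\beta|H|^q\qquad\text{for some }\alpha,\beta>0,\ q>1, \tag{5.3}$$
and write $q'=q/(q-1)$. In this case the first variation of area is the only curvature identity that a local minorant can use.

**Lemma 5.2.** *Assume (5.3). For every local minorant $v$ there is $X\in C^1(\Omega,\mathbb R^3)$ such that the matrix field*
$$Q=(\alpha+\operatorname{div}X)I-\tfrac12(DX+DX^T)$$
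*satisfies*

$$\nu\cdot Q\nu\ge c\,|X\cdot\nu|^{q'},\qquad\int_Ev\,dx\le\int_{\partial E}N\cdot QN\,d\mathcal H^2 \tag{5.4}$$

*for all $\nu\in\mathbb S$ and all smooth sets $E$. Here $c=c(\beta,q)>0$.*

*Proof.* On trace-free matrices, $L\le\alpha$ and $K$ is negative definite. Hence $a_2\ge0$, so $a_2=0$ by (5.2). The trace-free part of $a_1$ must then vanish, and $L=a_0+b(x,\nu)H$. By (5.1),
$$\int_{\partial D}b(x,N)H\,d\mathcal H^2=0\qquad\text{for all }x\text{ and }D.$$

If $h_D$ is the support function of $D$, then $\nabla^2h_D+h_DI$ is its matrix of radii of curvature. For a function $a$ on $\mathbb S$, the Gauss map therefore gives

$$\begin{aligned}
\int_{\partial D}a(N)H&=\int_{\mathbb S}a\operatorname{tr}(\nabla^2h_D+h_DI),\\
\int_{\partial D}a(N)&=\int_{\mathbb S}a\det(\nabla^2h_D+h_DI).
\end{aligned}$$

Suppose that one of these expressions vanishes for all $D$. Taking $h_D=1+s\phi$ and differentiating at $s=0$ gives $\int_{\mathbb S}a(\Delta\phi+2\phi)=0$ for all smooth $\phi$. Thus $a$ is a spherical harmonic of degree one, that is, a linear function.

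It follows that $b(x,\nu)=X(x)\cdot\nu$ with $X\in C^1$. The expression $HX\cdot\nu-\operatorname{tr}(P_\nu DX)$ integrates to zero over every closed surface. Hence the continuous function $a_0+\operatorname{tr}(P_\nu DX)$ of $(x,\nu)$ also satisfies (3.4). Shrinking $D$ to a point and using the second formula above shows that this function has the form $z(x)\cdot\nu$. Consequently
$$L=z\cdot\nu+HX\cdot\nu-\operatorname{tr}(P_\nu DX),\qquad\int_Ev=\int_{\partial E}z\cdot N .$$

Optimizing over $H$ in the inequality $L\le\alpha+\beta|H|^q$ gives
$$z\cdot\nu+c|X\cdot\nu|^{q'}\le\nu\cdot Q\nu .$$
This implies the second inequality in (5.4). Averaging over $\nu$ and $-\nu$ gives the first. ∎

**Proposition 5.3.** *Assume (5.3), and choose coordinates so that $B_{3R}=B_{3R}(0)\Subset\Omega$. There is $C=C(\alpha,\beta,q,R)$ with the following properties.*

1. *Every convex smooth set $E\subset B_R$ satisfies $R_{\rm loc}(E)\le C$.*
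2. *For $\varepsilon<R/4$, let $E^\varepsilon$ be the union of the balls of radius $\varepsilon$ centered at the points of $4\varepsilon\mathbb Z^3\cap B_{R/2}$. Then $R_{\rm loc}(E^\varepsilon)\le C/\varepsilon$.*

*Proof.* Let $v$, $X$ and $Q$ be as in Lemma 5.2. Fix $\phi\in C_c^\infty(B_{3R})$ with $0\le\phi\le1$ and $\phi=1$ on $B_{2R}$.

Averaging the first inequality of (5.4) over $\nu$ gives
$$c|X|^{q'}\le\alpha+\tfrac23\operatorname{div}X.$$
Multiplying by $\phi^q$ and integrating by parts, we obtain
$$c\int\big(\phi^{q-1}|X|\big)^{q'}\le C+C\int\phi^{q-1}|X| .$$
By Young's inequality, $\int\phi^{q-1}|X|\le C$.

Now let $E\subset B_R$. Suppose that $\Phi$ is a convex function on $\mathbb R^3$ whose Hessian measure satisfies
$$D^2\Phi\ge N\otimes N\,\mathcal H^2\llcorner\partial E,$$
and that $\Phi$ is smooth on $B_{3R}\setminus B_{2R}$ with $|\nabla\Phi|+|D^2\Phi|\le M$ there. The matrix measure $T=\Delta\Phi\,I-D^2\Phi$ is divergence free. Since $Q\ge0$,

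$$\begin{aligned}
\int_Ev&\le\int\phi^q\,Q:D^2\Phi\\
&=\alpha\int\phi^q\Delta\Phi+\int\phi^q\,DX:T\\
&=-\alpha\int\nabla(\phi^q)\cdot\nabla\Phi-\int X\cdot T\,\nabla(\phi^q)\ \le\ CM .
\end{aligned}$$

For convex $E$, take $\Phi=\operatorname{dist}(\cdot,E)$. Its gradient jumps by $N$ across $\partial E$. Outside $B_{2R}$ we have $|\nabla\Phi|=1$ and $0\le D^2\Phi\le I/R$. This proves the first assertion.

For the second, let $\Phi_0(x)=\theta(x)(|x|-1)_+$, where $\theta\in C_c^\infty(B_2)$ equals 1 on $B_{3/2}$. For some constant $C_0$,
$$D^2\Phi_0\ge N\otimes N\,\mathcal H^2\llcorner\partial B_1-C_0I\chi_{B_2}\,dx.$$
Let $x_i$ be the centers of the balls. The balls $B_{2\varepsilon}(x_i)$ are disjoint, so
$$\Phi(x)=\frac{C_0}{2\varepsilon}|x|^2+\sum_i\varepsilon\,\Phi_0\Big(\frac{x-x_i}\varepsilon\Big)$$
has the required properties with $M\le C/\varepsilon$. ∎

Propositions 5.1 and 5.3 together cover all non-coercive convex integrands of polynomial growth.

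**Theorem 5.4.** *Let $n=3$, and let $f$ satisfy Assumption 2.1. Suppose that $f$ is convex, non-constant and of at most polynomial growth.*

1. *If $f$ is coercive, then $R_1(\chi_E)=R_{\rm loc}(E)=W(E)$ for all smooth sets.*
2. *If $f$ is not coercive, then*
$$\inf_{E\ne\emptyset\text{ smooth}}\ \frac{R_{\rm loc}(E)}{W(E)}=0 .$$

*Proof.* The first assertion follows from Theorem 3.5. If $f$ is not coercive, the directions along which it is nonincreasing form a nontrivial convex cone. This cone is invariant under orthogonal conjugation.

Suppose that the cone contains a matrix with nonzero trace. Adding its rotation through $\pi/2$ shows that the cone contains $I$ or $-I$, so Proposition 5.1 applies. Since $f$ is non-constant, it has an affine minorant $\ell_0+A_0:A$ with $A_0\ne0$. Choose a bounded smooth domain $D$ whose shape operator is $A_0$ at some point. For $x\in\Omega$ and small $\varepsilon$, a neighborhood of that point gives $W(x+\varepsilon D)\ge c\varepsilon$. On the other hand, $R_{\rm loc}(x+\varepsilon D)\le C\varepsilon^2$.

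Otherwise the cone consists of trace-free matrices. By invariance it contains all of them, so $f$ depends only on $H$ and (5.3) holds. Since $I$ does not belong to the cone, $f(I/\varepsilon)\to\infty$ as $\varepsilon\to0$. The sets of Proposition 5.3 satisfy
$$W(E^\varepsilon)\ge c\,\varepsilon^{-1}f(I/\varepsilon),\qquad R_{\rm loc}(E^\varepsilon)\le C\varepsilon^{-1}.$$
In both cases the ratio tends to zero. ∎

**Example 5.5.** The energy (1.2) has a local relaxation which is exact on all smooth sets if and only if $0<\sigma<1$.

For $\sigma=1$, every local relaxation is at most $3\alpha$ times the perimeter, regardless of $\beta$. For $\sigma=0$, every local relaxation is bounded on the convex smooth subsets of $B_R$. Yet a smoothly capped cylinder of fixed length and radius $\varepsilon$ has energy at least $c/\varepsilon$.

### 5.3 A non-local convex extension

Dropping the requirement of locality restores exactness for $\sigma=0$. The proof uses the locality of the mean curvature of integral varifolds, which also underlies Schätzle's lower semicontinuity theorem [16]. We need two published results.

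- By Allard's compactness theorem [2], closed surfaces in a bounded region with bounded area and bounded $\int H^2$ subconverge to an integral varifold with square integrable mean curvature. The integral $\int(\alpha+\beta H^2)$ is lower semicontinuous along this convergence.
- By Menne's theorem [12, Theorem 1], an integral varifold of locally bounded first variation is covered, up to a null set, by countably many $C^2$ submanifolds. On each of them, its mean curvature agrees almost everywhere with the classical one.

**Proposition 5.6.** *Let $f=\alpha+\beta H^2$, and define*
$$R_{\rm env}(u)=\sup\Big\{\int_\Omega vu:\ v\in C_c^\infty(\Omega),\ \int_Fv\le W(F)\text{ for all smooth sets }F\Big\}.$$
*This convex, lower semicontinuous functional satisfies $R_{\rm env}(\chi_E)=W(E)$ for every smooth set $E$.*

*Proof.* Only the lower bound needs proof. Fix $0<\delta<1$, and extend $b=(1-\delta)f(S)$ from $\partial E$ so that it is constant along normals. Let $\varphi\in C_c^\infty(-1,1)$ be even and nonincreasing on $[0,1]$, with $\varphi(0)=1$. Put
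$$v_\varepsilon=\operatorname{div}\big(\varphi(t/\varepsilon)\,bN\big).$$
Then $\int_Ev_\varepsilon=(1-\delta)W(E)$. It suffices to show that $v_\varepsilon$ is admissible for small $\varepsilon$.

Suppose instead that $W(F_\varepsilon)<\int_{F_\varepsilon}v_\varepsilon$ for smooth sets $F_\varepsilon$, along a sequence $\varepsilon\to0$. In normal coordinates,
$$\int_{F_\varepsilon}v_\varepsilon=\int_{\partial E}b(y)\int_{-1}^1\varphi'(s)\,\chi_{F_\varepsilon}\big(y+\varepsilon sN(y)\big)\,ds\,d\mathcal H^2(y)+O(\varepsilon).$$
The inner integral is at most 1. It vanishes unless the normal segment meets $\partial F_\varepsilon$. If $G_\varepsilon$ denotes the projection of $\partial F_\varepsilon\cap\{|t|\le\varepsilon\}$ onto $\partial E$, then

$$W(F_\varepsilon)\le\int_{G_\varepsilon}b\,d\mathcal H^2+O(\varepsilon). \tag{5.5}$$

In particular, the energies are bounded. Along a subsequence, $W(F_\varepsilon)\to w$, and $\partial F_\varepsilon$ converges to an integral varifold $V$ with weight measure $\mu$. The sets $F_\varepsilon$ are nonempty, so Willmore's inequality [20] gives $w\ge16\pi\beta>0$.

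Write $\mu\llcorner\partial E=\theta\,\mathcal H^2\llcorner\Sigma$, where $\Sigma\subset\partial E$ is a Borel set and $\theta\ge1$. The projection onto $\partial E$ is Lipschitz. Hence every compact set $Z\subset\partial E\setminus\Sigma$ satisfies
$$\limsup_{\varepsilon\to0}\mathcal H^2(G_\varepsilon\cap Z)\le C\mu(Z)=0.$$
By inner regularity and (5.5), $w\le\int_\Sigma b$.

Two $C^2$ surfaces have the same mean curvature vector at $\mathcal H^2$-almost every common point. Menne's theorem therefore gives $|H_V|=|H_{\partial E}|$ almost everywhere on $\Sigma$. We conclude that
$$w\le(1-\delta)\int_\Sigma f(S)\,d\mathcal H^2\le(1-\delta)\int\big(\alpha+\beta|H_V|^2\big)\,d\mu\le(1-\delta)w,$$
which is a contradiction. ∎

**Remark 5.7.** The conclusion of Theorem 4.3 fails for $f=\alpha+\beta H^2$. By Example 5.5, we can choose $g$ so that $E_0$ is convex and $W(E_0)-R_{\rm loc}(E_0)$ is arbitrarily large.

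For any $v$ admissible in Proposition 5.6, the infimum in (4.3) is at least $\int_\Omega\min(v+\lambda g,0)$. By dominated convergence, this equals $\lambda\int_{E_0}g+\int_{E_0}v+o(1)$ as $\lambda\to\infty$. Proposition 5.6 then shows that the infimum in (4.3) is
$$\lambda\int_{E_0}g+W(E_0)+o(1).$$
With any local relaxation in place of $W$, the infimum is at most $\lambda\int_{E_0}g+R_{\rm loc}(E_0)$. Strengthening the data term does not close this gap.

## 6 Conclusions

Lifting to positions and normals reproduces coercive convex curvature energies on smooth sets in every dimension. When the integrand is also smooth with positive definite Hessian, the convex segmentation problem returns the global minimizer of the non-convex one, provided the data are smooth, nondegenerate and sufficiently strong.

For surfaces and non-constant convex integrands of polynomial growth, coercivity is the exact condition for a tight local relaxation. A Gauss–Bonnet term, which has no effect on the Euler–Lagrange equation, therefore decides whether a Willmore-type energy can be lifted without loss.

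Several questions are not addressed here. The threshold $\lambda_0$ in Theorem 4.3 is not explicit, and we make no claim for weak or rough data. Our sets are smooth, so the penalization of edges and vertices of polyhedra proposed in [5] requires a separate analysis. Finally, the functional $R_{\rm env}$ is defined by a constraint over all smooth sets. It would be interesting to know whether a lift involving pairs of boundary points gives an explicit exact relaxation of the Willmore energy.
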